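# Compressed Sensing With Prior Information: A Short Proof of the ℓ₁-ℓ₁ Bounds

Claude

*Autonomous unpublished manuscript*

***Abstract*—** We revisit the reconstruction of a sparse signal from Gaussian measurements when a similar signal is available. The main theorem of Mota, Deligiannis, and Rodrigues gives five bounds on the Gaussian width that governs ℓ₁-ℓ₁ minimization: one for equal weights, and four, each under an explicit condition, for unequal weights. We derive all five, under the same conditions and with smaller constants, from a single elementary inequality. The idea is to count the $2n$ signed coordinate directions instead of the $n$ coordinates. The proof uses no polar cones, subdifferentials, or distances to intervals. We also show that the success probability printed in their simplified recovery statement is too large, and we prove that statement with a corrected probability.

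***Index Terms*—** Compressed sensing, prior information, ℓ₁-ℓ₁ minimization, Gaussian width.

## I. Introduction

Compressed sensing (CS) recovers a sparse vector $x^\star\in\mathbb R^n$ from measurements $y=Ax^\star$, where $A\in\mathbb R^{m\times n}$. Often one also knows a vector $w$ that resembles $x^\star$, such as an earlier frame of a video. This *prior information* can be used through *ℓ₁-ℓ₁ minimization*:

$$
\underset{x}{\text{minimize}}\ \ f(x):=\|x\|_1+\beta\|x-w\|_1\qquad\text{subject to}\ \ Ax=y, \tag{1}
$$

where $\beta>0$. Mota, Deligiannis, and Rodrigues [1] bounded the number of Gaussian measurements that (1) needs. Their main theorem, [1, Th. 12], does so by bounding the Gaussian width of the tangent cone of $f$ at $x^\star$. This paper gives a short proof of that theorem. We do not treat their separate results on ℓ₁-ℓ₂ minimization.

### A. Overview of Our Approach and Main Results

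*1) Overview of Results:* Move away from $x^\star$ along one of the directions $\pm e_1,\dots,\pm e_n$. Each norm in (1) then has slope $+1$ or $-1$, even if we start at a kink. The directions are therefore classified by a Venn diagram of two sets, one for each norm that may decrease.

By the Cauchy–Schwarz inequality, the squared width is at most a sum of values of one function $F$, with one term per direction. Directions with opposite slopes combine exactly, because $F(t)+F(-t)=1+t^2$. Two tail terms remain, and one estimate handles both.

*2) A Representative Result:* Let $s$ and $l$ be the numbers of nonzero entries of $x^\star$ and $x^\star-w$, and set

$$
p:=s+l,\qquad \bar h:=\big|\{i:\ x_i^\star(x_i^\star-w_i)>0\}\big|.
$$

In [1], $\bar h$ is called the number of *bad components* of $w$, and $p/2$ is written as $s+\xi/2$. Let $\lambda_m$ be the expected Euclidean norm of a standard Gaussian vector in $\mathbb R^m$. For $\beta=1$, the main theorem has the following consequence.

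**Theorem 1 (ℓ₁-ℓ₁ Minimization: Simplified).** *Assume $0<p<2n$, and let $A$ have i.i.d. $\mathcal N(0,1/m)$ entries. If*

$$
m\ge B+1,\qquad\text{where}\quad B:=2\bar h\log\frac{2n}{p}+\frac58\,p, \tag{2}
$$

*then $x^\star$ is the unique solution of (1) with $\beta=1$, with probability at least $1-\exp\big(-\tfrac12(\lambda_m-\sqrt B)^2\big)$.*

The corresponding statement, [1, Th. 1], has $7/10$ in place of $5/8$. It assumes that $\bar h>0$ and that $x_i^\star=w_i=0$ for some $i$, which imply $0<p<2n$. Its probability is printed as $1-\exp(-\frac12(m-\sqrt m)^2)$. That value is false in general, as the Appendix shows, so Theorem 1 gives the probability that the width bound yields. The error does not affect [1, Th. 12].

*3) A Numerical Example:* The example in [1, Sec. I] has $n=1000$, $s=70$, $l=28$, and $\bar h=11$. The bound in [1] asks for 136 measurements, and (2) asks for 129.

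### B. Outline

Section II reviews earlier proofs and the ideas we borrow. Section III describes the geometry of (1), Section IV states the main theorem, and Section V proves it. The Appendix contains the counterexample.

## II. Related Work

The ℓ₁-ℓ₁ objective was used for tomography in [2] and analyzed in [1], [3]. Gaussian widths entered CS through the use of Gordon's theorem [4] by Rudelson and Vershynin [5]. Stojnic [6] and Chandrasekaran *et al.* [7] obtained sharp width estimates by duality; see also [8].

The proof in [1] follows [7]. It expresses the width as an expected distance to the polar cone, and identifies that cone through the subdifferential $\partial f(x^\star)$. This step requires $0\notin\partial f(x^\star)$, which is the reason for assuming $\bar h>0$ when $\beta=1$ [3]. The coordinates are then sorted by type, and each contributes the expected squared distance from a Gaussian variable to a point or an interval. These quantities are computed with the $Q$-function and bounded case by case, according to the position of the interval [1, Lemma 17].

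Luong *et al.* [9] extend the subdifferential approach to several priors and recover the bound for $\beta=1$. They also express $s+\xi/2$ as $(s+l)/2$. These are the only earlier proofs we know.

Several of our ingredients are standard. Splitting a vector into positive and negative parts is how basis pursuit becomes a linear program [10]. Adding a multiple $t$ of the descent constraint is the Lagrangian device of [6], and the logarithmic choices of $t$ follow [1], [7]. Shifting the variable in a Gaussian tail integral is also classical; see, e.g., [11]. In fact, the right side of (9) below equals the usual distance to a scaled subdifferential, although we never need to know this.

Our contribution is to organize that quantity by signed directions, so that points and intervals no longer have to be distinguished. The interval lemma, the check that $0\notin\partial f(x^\star)$, and the separate calculations for $\beta<1$ and $\beta>1$ all become unnecessary.

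## III. Geometry of ℓ₁-ℓ₁ Minimization

### A. Known Results and Tools

The *tangent cone* of $f$ at $x^\star$ and the *Gaussian width* of a cone $C$ are

$$
T:=\{\alpha d:\ \alpha\ge0,\ f(x^\star+d)\le f(x^\star)\},\qquad
\omega(C):=\mathbb E\sup_{d\in C,\ \|d\|_2\le1}g^\top d,
$$

where $g\sim\mathcal N(0,I_n)$. The cone $T$ is polyhedral, hence closed. Restricting the supremum to $\|d\|_2=1$ cannot increase it, so our bounds also hold under that convention.

The next result converts a width into a probability, as it does in [1]. We use it only to deduce Theorem 1 from the main theorem.

**Theorem 2 (Gordon [4]; see [7, Th. 3.2 and Cor. 3.3]).** *Let $A\in\mathbb R^{m\times n}$ have i.i.d. $\mathcal N(0,1/m)$ entries, and let $C\subseteq\mathbb R^n$ be a closed convex cone with $\omega(C)\le\lambda_m$. Then $C\cap\operatorname{null}(A)=\{0\}$ with probability at least $1-\exp\big(-\tfrac12(\lambda_m-\omega(C))^2\big)$. Moreover, $\lambda_m\ge m/\sqrt{m+1}$.*

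### B. Signed Directions

Let $U:=\{\pm e_1,\dots,\pm e_n\}$, and define

$$
S:=\{u\in U:\ u^\top x^\star<0\},\qquad L:=\{u\in U:\ u^\top(x^\star-w)<0\}.
$$

These are the directions in which the first and the second norm in (1) decrease. By definition, $|S|=s$, $|L|=l$, and $|S\cap L|=\bar h$. Assign to each $u\in U$ the normalized slope

$$
c_u:=\frac{\pm1\pm\beta}{1+\beta},
$$

where the first sign is negative exactly when $u\in S$, and the second exactly when $u\in L$. Put

$$
\rho:=\frac{|1-\beta|}{1+\beta},\qquad k:=\begin{cases}s,&\beta\le1,\\ l,&\beta>1.\end{cases}
$$

The four regions of the Venn diagram of $S$ and $L$ then give

$$
\begin{array}{c|cccc}
\text{slope }c_u&-1&-\rho&\rho&1\\ \hline
\text{number of directions}&\bar h&k-\bar h&p-k-\bar h&2n-p+\bar h
\end{array} \tag{3}
$$

The middle columns correspond to $S\setminus L$ and $L\setminus S$, in this order if $\beta\le1$ and in the opposite order if $\beta>1$.

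## IV. Main Results

### A. Definitions and Preliminary Results

The statement in [1] uses two more counts. One is the number of *good components*, $h:=|\{i:\ x_i^\star(x_i^\star-w_i)<0\}|$. The other is the size $q$ of the union of the supports of $x^\star$ and $x^\star-w$. These supports share $h+\bar h$ indices, so

$$
p=s+l=q+h+\bar h. \tag{4}
$$

### B. ℓ₁-ℓ₁ Minimization

**Theorem 3 (ℓ₁-ℓ₁ Minimization).** *Let $x^\star,w\in\mathbb R^n$ and $\beta>0$, and assume $0<p<2n$.*

*1) If $\beta=1$, then*

$$
\omega(T)^2\le2\bar h\log\frac{2n}{p}+\frac58\,p.
$$

*2) Let $\beta<1$.*

*a) If $\dfrac{q-s}{2n-p}\le\rho\Big(\dfrac p{2n}\Big)^{1-\rho^2}$, then*

$$
\omega(T)^2\le2\big[\bar h+(s-\bar h)\rho^2\big]\log\frac{2n}{p}+s+\frac p4.
$$

*b) If $q>s>0$ and $\dfrac{q-s}{2n-p}\ge\rho\Big(\dfrac sq\Big)^{(1-\rho^2)/\rho^2}$, then*

$$
\omega(T)^2\le2\Big[\frac{\bar h}{\rho^2}+s-\bar h\Big]\log\frac qs+s+\frac s4.
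$$

*3) Let $\beta>1$.*

*a) If $\dfrac{s-(h+\bar h)}{2n-p}\le\rho\Big(\dfrac p{2n}\Big)^{1-\rho^2}$, then*

$$
\omega(T)^2\le2\big[\bar h+(l-\bar h)\rho^2\big]\log\frac{2n}{p}+l+\frac p4.
$$

*b) If $s>h+\bar h>0$ and $\dfrac{s-(h+\bar h)}{2n-p}\ge\rho\Big(\dfrac{h+\bar h}{s}\Big)^{(1-\rho^2)/\rho^2}$, then*

$$
\omega(T)^2\le2\Big[\frac{\bar h}{\rho^2}+l-\bar h\Big]\log\frac{s}{h+\bar h}+l+\frac{h+\bar h}{4}.
$$

We compare this with [1, Th. 12] as stated in the arXiv version, where it is Theorem 3. To pass to its notation, use (4) and

$$
l-\bar h=q+h-s,\qquad 1-\rho^2=\frac{4\beta}{(1+\beta)^2},\qquad\frac{1-\rho^2}{\rho^2}=\frac{4\beta}{(1-\beta)^2}.
$$

The case conditions and the logarithmic terms coincide. In the last term of each bound, [1] has $7/10$ where we have $5/8$, and $2/5$ where we have $1/4$. The standing assumptions there are $x^\star\ne0$, $w\ne x^\star$, and $q<n$, which imply $s>0$ and $0<p<2n$. The additional assumption $\bar h>0$ in part 1 is not needed. Thus Theorem 3 implies every part of the original theorem.

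For $w=0$ and $0<s<n$, part 1 gives the classical CS bound $2s\log(n/s)+\frac54s$. This is the bound stated in [7, Prop. 3.10]. After finding a slip in its proof, the authors of [1] replaced $5/4$ by $7/5$. Part 1 confirms that $5/4$ is valid.

## V. Proof of Main Results

### A. Auxiliary Results

Write $z_+:=\max\{z,0\}$. For $\gamma\sim\mathcal N(0,1)$ and $t\in\mathbb R$, let $F(t):=\mathbb E\big[(\gamma-t)_+^2\big]$. By symmetry, $F(-t)=\mathbb E\big[(t-\gamma)_+^2\big]$, and so

$$
F(t)+F(-t)=\mathbb E\big[(\gamma-t)^2\big]=1+t^2. \tag{5}
$$

In particular, $F(0)=1/2$. All five bounds come from the following inequality.

**Lemma 4.** *For every $t>0$,*

$$
\omega(T)^2\le k+\big[\bar h+(k-\bar h)\rho^2\big]t^2+(p-2k)F(\rho t)+(2n-p)F(t). \tag{6}
$$

*Proof:* For $d\in\mathbb R^n$ and $u\in U$, put $d_u:=(u^\top d)_+$. At most one of $d_u$ and $d_{-u}$ is nonzero, and

$$
d=\sum_{u\in U}d_u\,u,\qquad\|d\|_2^2=\sum_{u\in U}d_u^2. \tag{7}
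$$

For $z\in\mathbb R$ and $\delta\ge0$, the increment $|z+\delta|-|z|$ equals $\delta$ if $z\ge0$, and is at least $-\delta$ if $z<0$. In coordinate $i$, choose $u=\pm e_i$ with $u^\top d\ge0$. Apply this fact with $\delta=d_u$, once to $z=u^\top x^\star$ and once to $z=u^\top(x^\star-w)$. Summing over $i$ gives

$$
f(x^\star+d)-f(x^\star)\ge(1+\beta)\sum_{u\in U}c_ud_u. \tag{8}
$$

The right side is positively homogeneous in $d$, so it is nonpositive on $T$. For $d\in T$ with $\|d\|_2\le1$, we get from (7), $d_u\ge0$, and Cauchy–Schwarz that

$$
g^\top d\le\sum_{u\in U}(u^\top g-tc_u)\,d_u\le\Big(\sum_{u\in U}(u^\top g-tc_u)_+^2\Big)^{1/2}. \tag{9}
$$

Each $u^\top g$ is $\mathcal N(0,1)$. Take the supremum over $d$, then the expectation, and apply Jensen's inequality. This gives $\omega(T)^2\le\sum_uF(tc_u)$, which by (3) reads

$$
\omega(T)^2\le\bar hF(-t)+(k-\bar h)F(-\rho t)+(p-k-\bar h)F(\rho t)+(2n-p+\bar h)F(t).
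$$

Eliminating $F(-t)$ and $F(-\rho t)$ with (5) gives (6). ∎

**Lemma 5.** *For $t>0$, we have $F(t)\le\psi(t):=\mathrm e^{-t^2/2}/(6t)$. If $t=\sqrt{2\log(b/a)}$ with $0<a<b$, then $(b-a)\psi(t)\le a/8$.*

*Proof:* Substitute $\gamma=t+v$, and use $v\mathrm e^{-tv}\le1/(\mathrm et)$ and $\mathrm e\sqrt{2\pi}>6$:

$$
F(t)=\frac{\mathrm e^{-t^2/2}}{\sqrt{2\pi}}\int_0^\infty\big(v\mathrm e^{-tv}\big)\,v\mathrm e^{-v^2/2}\,dv\le\frac{\mathrm e^{-t^2/2}}{\mathrm e\sqrt{2\pi}\,t}\le\psi(t).
$$

For the second claim, use $b=a\mathrm e^{t^2/2}$ and $1-\mathrm e^{-z}\le\min\{1,z\}\le\sqrt z$ for $z\ge0$:

$$
(b-a)\psi(t)=a\,\frac{1-\mathrm e^{-t^2/2}}{6t}\le\frac a{6\sqrt2}\le\frac a8.\qquad∎
$$

### B. Proof of Theorem 3

*1) Part 1:* Here $\rho=0$, so $k+(p-2k)F(\rho t)=p/2$. Take $t^2=2\log(2n/p)$ in (6). By Lemma 5, the last term is at most $p/8$. Hence $\omega(T)^2\le\bar ht^2+5p/8$.

*2) Parts 2 and 3:* Now $0<\rho<1$. Let $(a,b):=(s,q)$ if $\beta<1$, and $(a,b):=(h+\bar h,s)$ if $\beta>1$. In both cases $b-a=q-k\ge0$, by (4). Also $p-2k\le b-a$, because $p-k\in\{s,l\}$ is at most $q$. Since $0\le F\le\psi$ on $(0,\infty)$, inequality (6) gives

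$$
\omega(T)^2\le k+\big[\bar h+(k-\bar h)\rho^2\big]t^2+2\max\big\{(b-a)\psi(\rho t),\ (2n-p)\psi(t)\big\}. \tag{10}
$$

The conditions in the theorem decide which entry of the maximum is larger. Indeed, each compares $(b-a)/(2n-p)$ with a value of

$$
\frac{\psi(t)}{\psi(\rho t)}=\rho\,\mathrm e^{-(1-\rho^2)t^2/2}. \tag{11}
$$

In case a), take $t^2=2\log(2n/p)$. Then (11) equals $\rho\,(p/(2n))^{1-\rho^2}$, so the hypothesis says that the second entry is the maximum. By Lemma 5, that entry is at most $p/8$, and (10) gives 2a) and 3a).

In case b), take $(\rho t)^2=2\log(b/a)$. Then (11) equals $\rho\,(a/b)^{(1-\rho^2)/\rho^2}$, so the hypothesis says that the first entry is the maximum. By Lemma 5, that entry is at most $a/8$, and (10) gives 2b) and 3b). ∎

### C. Proof of Theorem 1

Part 1 of Theorem 3 and (2) give

$$
\omega(T)\le\sqrt B\le\sqrt{m-1}<\frac m{\sqrt{m+1}}\le\lambda_m.
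$$

By Theorem 2, $T\cap\operatorname{null}(A)=\{0\}$ with at least the stated probability. Any feasible $x$ with $f(x)\le f(x^\star)$ has $x-x^\star\in T\cap\operatorname{null}(A)$. On this event, therefore, $x=x^\star$. ∎

## VI. Conclusions

The five ℓ₁-ℓ₁ width bounds of [1] follow, under their original conditions and with smaller constants, from the single inequality (6). Signed directions also explain the form of these bounds. The number $2n$ counts the directions, and the bad components count those in which both norms decrease. The conditions for $\beta\ne1$ record which of two tail estimates is the larger.

## Appendix: The Probability in [1, Th. 1]

Take $n=17$, $m=16$, $\beta=1$, $x^\star=e_1$, and $w=0$. Then $s=l=\bar h=1$ and $f=2\|\cdot\|_1$. The hypotheses of [1, Th. 1] hold, since $x_2^\star=w_2=0$ and $16\ge2\log17+7/5+1$. The printed conclusion is that the failure probability is below $\exp(-\frac12(16-4)^2)=\mathrm e^{-72}$.

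By rotation invariance, $\operatorname{null}(A)$ is distributed as the line spanned by $g\sim\mathcal N(0,I_{17})$. Suppose that $|g_1|\ge1$ and $|g_i|\le1/16$ for $i=2,\dots,17$. Then $x^\star-g/g_1$ is feasible, differs from $x^\star$, and has ℓ₁-norm at most $1$. So $x^\star$ is not the unique solution of (1).

These 17 events are independent. Each has probability above $1/32$, because $\mathbb P(|g_1|\ge1)>0.3$ and the Gaussian density exceeds $1/4$ on $[-1/16,1/16]$. The failure probability therefore exceeds $32^{-17}>\mathrm e^{-59}$, which contradicts the printed bound.
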